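# Quantum and classical charge fluctuations in the QSSEP on general graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the finite-time charge statistics of the quantum symmetric simple exclusion process with that of its classical counterpart, on finite weighted graphs and for real counting field $\lambda$. For every graph and initial state, the noise-averaged quantum cumulant generating function lies between $2\mathcal F^{\rm cl}(\lambda/2)$ and the classical one, $\mathcal F^{\rm cl}(\lambda)$. For all-to-all hopping the two functions differ by at most $\sinh^2(\lambda/2)$, for all sizes, times and initial states, Gaussian or not. Our main result concerns families of connected graphs of bounded degree, with rates bounded above and below, and mixtures of number-conserving Gaussian initial states. At large size and time, the difference is negligible compared with the number of exchanged particles, uniformly in the region and the state, if and only if no local limit of the graphs carries a non-constant bounded harmonic function. This condition holds for hypercubic lattices in any dimension. It fails for two three-dimensional leads joined by one bond, where a melting domain wall has an extensive quantum correction.

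## 1. Introduction

A charge measurement in a noisy quantum system is random for two reasons: the Hamiltonian fluctuates, and the outcome is uncertain even when the Hamiltonian is known. Averaging the state over the noise merges these two effects. It is natural to ask whether the averaged statistics also describes a single realization of the noise.

The quantum symmetric simple exclusion process (QSSEP) [1, 2] is a convenient setting for this question. It consists of free fermions with white-noise hopping on the edges of a graph, and its noise average is the classical exclusion process (SSEP). For boundary-driven steady states, the quantum and classical large deviations were found to agree at leading order [3–5].

Less is known at finite times. Bernard, Piroli and Scopa [6] studied a half-filled domain wall on the complete graph. They showed that, at fixed time, the quantum and classical generating functions per site differ by $\mathcal O(1/L)$, where $L$ is the number of sites. They asked whether corrections appear for other initial states or other connectivities. McCulloch [7] then obtained the equivalence for the nearest-neighbour chain with diagonal product initial states. That derivation uses macroscopic fluctuation theory and assumes that no competing saddle point takes over. It leaves correlated states and other geometries open.

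In this work we address the question of Ref. [6] without hydrodynamic assumptions, for real counting fields. We first prove two bounds that hold on every graph and for every initial state (Theorems 1 and 3). The second extends the $\mathcal O(1/L)$ estimate of Ref. [6] to all regions and all many-body states, with an explicit constant independent of time.

Our main result, Theorem 4, treats graphs of bounded degree with rates bounded above and below, and mixtures of Gaussian states. These mixtures include all classical distributions of the particles. The theorem gives a necessary and sufficient condition for the two statistics to agree uniformly in the region and the state. The condition is the Liouville property of the local limits of the graphs. Both outcomes occur: a point contact between two square leads is classical at leading order, while a point contact between two cubic leads is not.

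*Outline* — Section 2 defines the model and collects the identities we need. Section 3 contains the bounds for arbitrary states. In Sec. 4 we prove the criterion by comparing the quantum and classical evolution equations. Section 5 discusses lattices, point contacts and entanglement, and Sec. 6 lists what remains open. Three technical steps are proved in the appendices.

## 2. Setup

### 2.1 The model and the counting statistics

A *network* is a finite connected graph on a set $V$ of $L\ge2$ sites, with a rate $k_e=k_{xy}>0$ on each edge $e=xy$. We set $k_{xy}=0$ on non-edges, and write

$$k_x=\sum_yk_{xy},\qquad \nabla_ef=f_x-f_y,\qquad (\mathcal Lf)_x=\sum_yk_{xy}(f_y-f_x).$$

The random walk on the network has semigroup $P_t=e^{t\mathcal L}$ and kernel $p_t(x,y)$. Sums over $e$ count each edge once, and sums over $x,y$ run over ordered pairs.

The QSSEP is generated by

$$d\hat H=\sum_{x,y}dW_{xy}\,\hat c_x^\dagger\hat c_y,\qquad W_{yx}=\overline{W}_{xy},\qquad dW_{xy}\,d\overline W_{xy}=k_{xy}\,dt,$$

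with independent complex Brownian motions on the edges. The one-particle propagator solves $dU=-i\,dW\,U-\frac12\mathrm{diag}(k_x)U\,dt$ with $U_0=1$. Its second quantization maps an initial density matrix $\hat\rho_0$ to $\hat\rho_t$. The model of Ref. [6] has $k_{xy}=1/L$ for all $x\ne y$.

For a region $A\subset V$ with charge $\hat N_A=\sum_{x\in A}\hat n_x$, and for $\lambda\in\mathbb R$, define

$$Z=\mathrm{tr}\big(\hat\rho_te^{\lambda\hat N_A}\big),\qquad \mathcal F^{\rm qu}=\mathbb E\log Z,\qquad \mathcal F^{\rm cl}=\log\mathbb EZ,\qquad \Delta=\mathcal F^{\rm cl}-\mathcal F^{\rm qu}.$$

These quantities are not divided by the volume. Jensen's inequality gives $\Delta\ge0$.

The gap $\Delta$ also controls single realizations. With $Y=Z/\mathbb EZ$, the bound $(\log Y)_+\le(Y-1)_+$ and Pinsker's inequality give

$$\mathbb E\,|\log Z-\mathcal F^{\rm cl}|\le\Delta+\mathbb E|Y-1|\le\Delta+\sqrt{2\Delta}.\tag{1}$$

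We measure $\Delta$ against

$$\Phi_A(t)=\sum_{x\in A,\,y\notin A}p_t(x,y)\le|A|.$$

This is the mean charge that has left $A$, starting from the domain wall in which exactly the sites of $A$ are occupied. It equals $\langle1_A,(1-P_t)1_A\rangle$, so it is non-decreasing in $t$.

### 2.2 Itô calculus on the unitary group

For a smooth function $\Theta$ on $U(L)$ and an anti-Hermitian matrix $B$, let $X_B\Theta(U)=\frac{d}{d\epsilon}\Theta(e^{\epsilon B}U)|_{\epsilon=0}$. Extend this complex-linearly in $B$, and write $X_{xy}$ when $B$ is the matrix unit $E_{xy}$. Then $[X_B,X_{B'}]=-X_{[B,B']}$. The gradient in the Hilbert–Schmidt metric satisfies $|\mathrm{grad}\,\Theta|^2=\sum_{x,y}|X_{xy}\Theta|^2$.

For real $\Theta$, the process $\Theta(U_t)$ has

$$\text{drift }\ -\frac12\sum_{x,y}k_{xy}X_{xy}X_{yx}\Theta,\qquad\text{quadratic variation }\ 2\sum_ek_e|X_e\Theta|^2\,dt.\tag{2}$$

Let $f$ be a function of the occupation numbers $\eta\in\{0,1\}^V$, and let $\eta^e$ be $\eta$ with the two ends of $e$ exchanged. For $\Theta=\mathrm{tr}(\hat\rho_tf)$ we have

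$$X_{xy}\Theta=\mathrm{tr}\big(\hat\rho_t[f,\hat c_x^\dagger\hat c_y]\big),\qquad\text{drift}=\mathrm{tr}(\hat\rho_t\,\mathcal Sf),\qquad \mathcal Sf(\eta)=\sum_ek_e\big[f(\eta^e)-f(\eta)\big].\tag{3}$$

Here $\mathcal S$ is the generator of the SSEP. Thus $\mathcal F^{\rm cl}$ is the cumulant generating function of the SSEP started from the diagonal of $\hat\rho_0$.

### 2.3 Gaussian states

By a Gaussian state we mean a number-conserving one, pure or mixed. It is determined by $\Gamma_{xy}=\mathrm{tr}(\hat\rho\,\hat c_y^\dagger\hat c_x)$, where $0\le\Gamma\le1$ and $\Gamma_t=U_t\Gamma_0U_t^\dagger$. We identify functions on $V$ with diagonal matrices and introduce a site-dependent field $a$:

$$Z(a,t)=\mathrm{tr}\Big(\hat\rho_t\prod_x(1+a_x\hat n_x)\Big)=\det(1+a\Gamma_t),\qquad R(a)=\Gamma_t(1+a\Gamma_t)^{-1}.$$

The choice $a=(e^\lambda-1)1_A$ gives back $Z$. With $\partial_x=\partial/\partial a_x$ and real $a>-1$, we have $\partial_x\log Z=R_{xx}$ and $\partial_x\partial_y\log Z=-|R_{xy}|^2$. For positive semidefinite matrices $a,a'$, not necessarily diagonal,

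$$0\le R(a)\le1,\qquad R(a)-R(a')=R(a)(a'-a)R(a').\tag{4}$$

The coherences $g_{xz}(s)=\mathbb E|\Gamma_{xz}(s)|^2$, for $x\ne z$, satisfy two identities. First, for a real function $\pi$ on $V$, Eq. (2) applied to the martingale $s\mapsto\mathrm{tr}((P_{t-s}\pi)\Gamma_s)$ gives

$$\mathrm{Var}\big(\mathrm{tr}\,\pi\Gamma_t\big)=2\int_0^t\sum_ek_e(\nabla_eP_u\pi)^2\,g_e(t-u)\,du.\tag{5}$$

Second, $d\Gamma_{xz}=-i[dW,\Gamma]_{xz}-\frac12(k_x+k_z)\Gamma_{xz}\,ds$ gives

$$\dot g_{xz}=\sum_{w\ne z}k_{xw}(g_{wz}-g_{xz})+\sum_{w\ne x}k_{zw}(g_{xw}-g_{xz})+k_{xz}\big[\mathbb E(\Gamma_{xx}-\Gamma_{zz})^2-2g_{xz}\big].\tag{6}$$

The first two sums are the generator of the two-particle SSEP. Dropping non-negative terms, we obtain on each edge $e=xy$

$$\dot g_e\ge-(k_x+k_y)\,g_e+k_e\big(\mathbb E\Gamma_{xx}-\mathbb E\Gamma_{yy}\big)^2.\tag{7}$$

We also use three results of Borcea, Brändén and Liggett [8]. Call a polynomial *stable* if it does not vanish when all its variables have positive imaginary part.

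- The generating polynomial $\mathbb E\prod_xm_x^{\eta_x}$ of a determinantal measure with kernel $0\le\Gamma\le1$ is stable.
- The SSEP preserves stability of the generating polynomial.
- The homogenization of a stable polynomial with non-negative coefficients is stable.

Put $m=1+a$ and evaluate the homogenization at $(im,i)$. This shows that neither $Z(a,t)$ nor $\mathbb EZ(a,t)$ vanishes when $\mathrm{Re}\,a_z>-1$ for all $z$. Both are affine in $a_x$, with a root (if any) of real part at most $-1$. In this domain we therefore have

$$|\partial_x\log Z|\le1\quad\text{and}\quad|\partial_x\log\mathbb EZ|\le1\qquad\text{whenever }a_x\ge0.\tag{8}$$

Stability also implies that $\mathbb EZ$ is a real-rooted polynomial in $e^\lambda$. With $\alpha=e^\lambda-1$, we can thus write

$$Z=\prod_{j=1}^{|A|}(1+\alpha\nu_j),\qquad\mathbb EZ=\prod_{j=1}^{|A|}(1+\alpha\mu_j).\tag{9}$$

The $\nu_j$ are the eigenvalues of $\Gamma_t$ restricted to $A$, and the $\mu_j\in[0,1]$ are deterministic.

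## 3. Bounds for arbitrary initial states

### 3.1 Comparison to the classical SSEP up to a factor of two

**Theorem 1.** *For every network, initial state, region, time and real $\lambda$,*

$$2\mathcal F^{\rm cl}(\lambda/2)\le\mathcal F^{\rm qu}(\lambda)\le\mathcal F^{\rm cl}(\lambda).$$

At order $\lambda^2$, this says that the mean quantum variance of $\hat N_A$ is at least half of the classical variance. The argument is modelled on Neveu's martingale proof of hypercontractivity [9].

*Proof.* Let $f_s=e^{(t-s)\mathcal S}e^{\lambda N_A/2}$ and $Y_s=\mathrm{tr}(\hat\rho_sf_s^2)$, so that $Y_t=Z$. Write $\rho_\eta$ for the diagonal entries of $\hat\rho_s$. By (3), the drift of $Y_s$ is $\sum_ek_eQ_e$, where

$$Q_e=\sum_\eta\rho_\eta\,[f_s(\eta^e)-f_s(\eta)]^2.$$

Positivity of $\hat\rho_s$ bounds its $(\eta,\eta^e)$ entry in modulus by $\sqrt{\rho_\eta\rho_{\eta^e}}$. We factor the difference of squares in $X_eY_s$ and apply the Cauchy–Schwarz inequality:

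$$|X_eY_s|\le\sum_\eta\sqrt{\rho_\eta}\,|f_s(\eta^e)-f_s(\eta)|\cdot\sqrt{\rho_{\eta^e}}\,f_s(\eta^e)\le\sqrt{Q_eY_s}.$$

The drift of $\log Y_s$ is $\sum_ek_e(Q_e/Y_s-|X_eY_s|^2/Y_s^2)$, which is therefore non-negative. Hence

$$\mathbb E\log Z\ge\log\mathrm{tr}(\hat\rho_0f_0^2)\ge2\log\mathrm{tr}(\hat\rho_0f_0)=2\mathcal F^{\rm cl}(\lambda/2).$$

The upper bound is Jensen's inequality. ∎

### 3.2 Self-averaging

With the convention $0/0=0$, define

$$\kappa=2+\min_{e=xy}\frac1{k_{xy}}\sum_{z\ne x,y}\frac{k_{xz}k_{zy}}{k_{xz}+k_{zy}},\qquad\kappa_t=\max\Big\{\kappa,\ \frac1{t\max_ek_e}\Big\}.$$

Call a function on $U(L)$ *gauge invariant* if it is unchanged by left multiplication with diagonal unitaries. Write $\mathrm{Ent}\,\Theta=\mathbb E[\Theta\log\Theta]-\mathbb E\Theta\log\mathbb E\Theta$.

**Lemma 2.** *On any network, a smooth, real, gauge-invariant function $\Theta$ of $U_t$ satisfies*

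$$\mathrm{Ent}\,\Theta\le\frac1{2\kappa_t}\,\mathbb E\frac{|\mathrm{grad}\,\Theta|^2}{\Theta}\quad(\text{if }\Theta>0),\qquad\mathrm{Var}\,\Theta\le\frac1{\kappa_t}\,\mathbb E|\mathrm{grad}\,\Theta|^2.$$

For the isotropic Brownian motion on $U(L)$, inequalities of this kind are known; see Ref. [10]. We use the Bakry–Émery method [11] in martingale form [12]. As in sub-Riemannian versions of the method [13], we differentiate also along directions that carry no noise. Gauge invariance then gives $\kappa\ge2$ however sparse the graph is.

*Proof.* Let $\Theta_s(U)=\mathbb E\,\Theta(U_{t-s}U)$ and $\psi_s=\log\Theta_s$. The law of $W$ is invariant under conjugation by diagonal unitaries, so these functions are gauge invariant. Below they are evaluated at $U_s$. Since $\Theta_s$ is a martingale, Eq. (2) gives

$$\mathrm{Ent}\,\Theta=\frac12\int_0^t\mathbb E\Big[\Theta_s\sum_{x,y}k_{xy}|X_{xy}\psi_s|^2\Big]ds.\tag{10}$$

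Let $\tilde X_j$ be an orthonormal basis of generators of *right* multiplication. They commute with all $X_{xy}$, so each $\tilde X_j\Theta_s$ is a martingale. The metric is bi-invariant, so $\sum_j|\tilde X_j\phi|^2=\sum_{v,w}|X_{vw}\phi|^2$ for every function $\phi$. Set

$$I(s)=\sum_j\mathbb E\frac{(\tilde X_j\Theta_s)^2}{\Theta_s}=\mathbb E\big[\Theta_s|\mathrm{grad}\,\psi_s|^2\big].$$

By Itô's formula, the drift of the $j$-th ratio is $\Theta_s$ times the quadratic variation rate of $\tilde X_j\psi_s$. Thus

$$I'(s)=\mathbb E\Big[\Theta_s\sum_{x,y}k_{xy}\sum_{v,w}|X_{vw}X_{xy}\psi_s|^2\Big]\ge0.\tag{11}$$

We keep two groups of terms in (11). Since $X_{xx}\psi_s=0$ for all $x$, the commutation relations give

$$|X_{xx}X_{xy}\psi_s|=|X_{yy}X_{xy}\psi_s|=|X_{xy}\psi_s|.$$

For distinct $x,y,z$, the relation $[X_{xz},X_{zy}]=-X_{xy}$ gives

$$k_{zy}|X_{xz}X_{zy}\psi_s|^2+k_{xz}|X_{zy}X_{xz}\psi_s|^2\ge\frac{k_{xz}k_{zy}}{k_{xz}+k_{zy}}\,|X_{xy}\psi_s|^2.$$

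No term of (11) has been used twice. Hence $I'(s)$ is at least $\kappa$ times the expectation in (10), and $\mathrm{Ent}\,\Theta\le I(t)/2\kappa$.

The expectation in (10) is also at most $I(s)\max_ek_e\le I(t)\max_ek_e$. This gives the other entry in the definition of $\kappa_t$. The variance bound follows by applying the entropy bound to $1+\epsilon\Theta$ and letting $\epsilon\to0$. ∎

**Theorem 3.** *Let $\ell=\min(|A|,L-|A|)$. For every network, initial state and time, and all real $\lambda,\theta$,*

$$\log\mathbb E\,e^{\theta(\log Z-\mathcal F^{\rm qu})}\le\theta^2\,\frac{\ell}{\kappa_t}\sinh^2\frac\lambda2,\qquad\text{and in particular}\qquad\Delta\le\frac\ell{\kappa_t}\sinh^2\frac\lambda2.$$

*On the complete graph with equal rates, at all times,*

$$0\le\Delta\le\frac{2\ell}{L+2}\sinh^2\frac\lambda2\le\sinh^2\frac\lambda2.\tag{12}$$

*Proof.* The function $\log Z$ is gauge invariant. Let $K$ be the one-body matrix of the state $e^{\lambda\hat N_A/2}\hat\rho_te^{\lambda\hat N_A/2}/Z$. By (3), $|X_{xy}\log Z|$ equals $2|\sinh(\lambda/2)K_{xy}|$ if exactly one of $x,y$ lies in $A$, and vanishes otherwise.

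Any fermionic state has $0\le K\le1$, so $\sum_{y\ne x}|K_{xy}|^2\le K_{xx}-K_{xx}^2\le\frac14$. Therefore

$$|\mathrm{grad}\log Z|^2\le\sigma^2:=2\ell\sinh^2(\lambda/2).$$

We conclude by Herbst's argument. Lemma 2 with $\Theta=Z^\theta$ reads $\frac d{d\theta}\big(\theta^{-1}\log\mathbb EZ^\theta\big)\le\sigma^2/2\kappa_t$, and we integrate from $\theta=0$. Taking $\theta=1$ bounds $\Delta$. On the complete graph, $\kappa=(L+2)/2$. ∎

Dividing (12) by $\ell=L/2$ recovers the $\mathcal O(1/L)$ estimate of Ref. [6]. Theorem 3 also gives $\Delta=o(|A|)$ at fixed time whenever $\max_ek_e\to0$. This covers all regular graphs of diverging degree with equal rates and $k_x=1$.

## 4. Finite-time dynamics on graphs of bounded degree

### 4.1 The criterion

Fix $D$, and let $\mathfrak G$ be a family of networks of unbounded size such that

$$k_e\ge1\ \text{ on every edge},\qquad k_x\le D\ \text{ at every site}.\tag{13}$$

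In particular, all degrees are at most $D$.

A *local limit* of $\mathfrak G$ is a possibly infinite rooted network obtained from a sequence of networks in $\mathfrak G$, with arbitrarily chosen roots. Convergence means that the balls of each fixed radius around the root are eventually isomorphic, and that their rates converge. By (13), every sequence has a convergent subsequence. A network is *Liouville* if every bounded solution of $\mathcal Lf=0$ is constant. Finally, set

$$\delta(t)=\sup_{G\in\mathfrak G}\ \max_{e=xy}\ \sum_z|p_t(x,z)-p_t(y,z)|,$$

which is non-increasing in $t$.

**Theorem 4.** *Under (13), the following are equivalent.*

*(i) Every local limit of $\mathfrak G$ is Liouville.*

*(ii) $\delta(t)\to0$ as $t\to\infty$.*

*(iii) For every real $\lambda$ and every $\epsilon>0$ there is $T$ such that*

$$0\le\mathcal F^{\rm cl}-\mathcal F^{\rm qu}\le\epsilon\,\Phi_A(t)$$

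*for all $t\ge T$, all networks in $\mathfrak G$ with $L\ge T$, all regions $A$, and all initial states that are mixtures of Gaussian states.*

*(iv) Statement (iii) holds for one value $\lambda\ne0$, with initial states restricted to occupation-number configurations.*

No relation between $t$ and $L$ is required. For $t\ge1$ and $\emptyset\ne A\ne V$ we have $\Phi_A(t)\ge e^{-D}$. By (1), statement (iii) therefore also gives $\mathbb E|\log Z-\mathcal F^{\rm cl}|=o(\Phi_A(t))$, so typical realizations are classical.

The equivalence of (i) and (ii) is a uniform version of a classical fact about random walks [14], and is proved in Appendix A. Clearly (iii) implies (iv). We prove that (ii) implies (iii) in Secs. 4.2 and 4.3, and that (iv) implies (ii) in Sec. 4.4.

### 4.2 Quantum and classical evolution equations

We begin with two reductions. For a mixture of states $\hat\rho_\omega$, the ratio $Z/\mathbb EZ$ is an average of the ratios $Z_\omega/\mathbb EZ_\omega$ with deterministic weights. Concavity of the logarithm gives $\Delta\le\sup_\omega\Delta_\omega$, so we may take the state to be Gaussian.

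Next, the replacement $(\lambda,\Gamma_0)\to(-\lambda,1-\Gamma_0)$ multiplies $Z$ by $e^{-\lambda|A|}$ and leaves $\Delta$ unchanged. We may thus take $\lambda>0$. We write $M=e^\lambda=1+\alpha$.

We now regard $\mathcal F^{\rm qu}$, $\mathcal F^{\rm cl}$ and $\Delta$ as functions of the field $a$. Since $Z$ is affine in each $a_x$, Eq. (3) shows that its drift is

$$\sum_ek_e\big[Z(a^e)-Z(a)\big]=-\sum_{e=xy}k_e\big[\nabla_ea\,(\partial_x-\partial_y)Z+(\nabla_ea)^2\,\partial_x\partial_yZ\big].$$

Define

$$\mathcal H(a,r)=-\sum_{e=xy}k_e\big[\nabla_ea\,\nabla_er+(\nabla_ea)^2r_xr_y\big].$$

Averaging over the noise gives the classical equation

$$\partial_t\mathcal F^{\rm cl}=\mathcal H(a,\partial\mathcal F^{\rm cl})-\sum_{e=xy}k_e(\nabla_ea)^2\,\partial_x\partial_y\mathcal F^{\rm cl}.\tag{14}$$

For a single realization, $\partial_x\partial_yZ/Z=R_{xx}R_{yy}-|R_{xy}|^2$ and $|X_e\log Z|=|\nabla_ea|\,|R_{xy}|$. The Itô correction to $\log Z$ therefore cancels the term $|R_{xy}|^2$, as observed in related settings in Refs. [5, 6]. The drift of $\log Z$ is exactly $\mathcal H(a,\mathrm{diag}\,R)$, and so

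$$\partial_t\mathcal F^{\rm qu}=\mathcal H(a,\partial\mathcal F^{\rm qu})-\sum_{e=xy}k_e(\nabla_ea)^2\,\mathrm{Cov}(R_{xx},R_{yy}).\tag{15}$$

The difference of the two remainders is governed by

$$\chi_e(a,s)=\mathrm{Cov}(R_{xx},R_{yy})-\partial_x\partial_y\mathcal F^{\rm cl},$$

evaluated at time $s$. For $a\ge0$ we have $\chi_e\le2$, because $-\partial_x\partial_y\mathcal F^{\rm cl}\le\partial_x\mathcal F^{\rm cl}\,\partial_y\mathcal F^{\rm cl}\le1$. The central estimate, proved in Appendices B and C, requires no smoothness of the field.

**Proposition 5.** *Assume (ii). For every $\epsilon>0$ there is $T_0$ such that $\chi_e(a,s)\le\epsilon$ whenever $s,L\ge T_0$. This holds for all networks in $\mathfrak G$, all edges, all Gaussian initial states and all $a\in[0,\alpha]^V$.*

### 4.3 Comparison along characteristics

As in Ref. [6], where the field is a single number, we subtract the two equations to obtain a transport equation. Let $\bar r=\frac12(\partial\mathcal F^{\rm cl}+\partial\mathcal F^{\rm qu})$, and let $a(u)$ solve

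$$\dot a_x=\frac{\partial\mathcal H}{\partial r_x}\big(a,\bar r(a,t-u)\big)=\sum_yk_{xy}\big[(a_y-a_x)-(a_y-a_x)^2\,\bar r_y\big],\qquad a(0)=\alpha1_A.$$

Put $m=1+a$. As long as $m>0$, the number $m_y\bar r_y$ is an average of tilted occupation probabilities, so $0\le\bar r_y\le1/m_y$. These two bounds give, respectively,

$$\dot m\le\mathcal Lm,\qquad\frac d{du}\,\frac1m\le\mathcal L\frac1m.\tag{16}$$

Hence $m(u)\le P_um(0)$ and $1/m(u)\le P_u(1/m(0))$. The solution stays in $[0,\alpha]^V$ and exists up to $u=t$.

Since $\mathcal H$ is quadratic in $r$, the difference of its values in (14) and (15) is $\sum_x\dot a_x\partial_x\Delta$. Using $\Delta(\cdot,0)=0$, we obtain the exact formula

$$\Delta(\alpha1_A,t)=\int_0^t\sum_ek_e\big(\nabla_ea(u)\big)^2\,\chi_e\big(a(u),t-u\big)\,du.\tag{17}$$

We now bound the weight multiplying $\chi_e$. The bounds on $m$ and $1/m$ give

$$a_x(u)\le\alpha P_u1_A(x)\quad(x\notin A),\qquad\alpha-a_x(u)\le\alpha M\,P_u1_{A^c}(x)\quad(x\in A).\tag{18}$$

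By (16), $\frac d{du}\sum_xm_x^2\le-2\sum_ek_e(\nabla_ea)^2$. Therefore

$$\int_0^t\sum_ek_e(\nabla_ea)^2\,du\le\frac12\sum_{x\in A}\big(M^2-m_x(t)^2\big)\le\alpha M^2\,\Phi_A(t).\tag{19}$$

Proposition 5 covers the range $u\le t-T_0$ of (17). For the remaining range we use the following lemma, proved in Appendix A.

**Lemma 6.** *Assume (ii). There is a function $\omega(u)\to0$, depending only on $\mathfrak G$ and $M$, such that every solution of (16) on $[0,u]$ with values in $[1,M]$ satisfies $\max_e|\nabla_em(u)|\le\omega(u)$.*

Since $k_{xy}\le e^Dp_1(x,y)$, Eq. (18) gives, for $t\ge1$ and $u\le t$,

$$\sum_ek_e|\nabla_ea(u)|\le\alpha\sum_{x\in A,\,y\notin A}k_{xy}+D\,\|a(u)-a(0)\|_1\le C\,\Phi_A(t),$$

where $C=\alpha(e^D+2DM)$. Splitting (17) at $u=t-T_0$, we find for $L\ge T_0$

$$\Delta\le\Big[\epsilon\,\alpha M^2+2CT_0\sup_{u\ge t-T_0}\omega(u)\Big]\Phi_A(t).$$

The second term in the bracket vanishes as $t\to\infty$, and $\epsilon$ is arbitrary. This proves (iii).

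### 4.4 Necessity of the condition

Suppose (ii) fails, so that $\delta(t)>2\delta_0$ for all $t$ and some $\delta_0\in(0,1)$. For each $t\ge1$ we can choose a network, an edge $e=xy$ and a set $S$ with $\nabla_eP_t1_S\ge\delta_0$. The size of this network diverges with $t$, because networks of bounded size obeying (13) have spectral gap bounded below.

Take $\Gamma_0=1_S$ and $t_0=\delta_0/4D$. Since $|\partial_sP_s1_S|\le D$, we have $\mathbb E\Gamma_{xx}-\mathbb E\Gamma_{yy}\ge\delta_0/2$ on $[t-t_0,t]$. By (7), $g_e\ge c$ on $[t-t_0/2,t]$, where $c>0$ depends only on $\delta_0$ and $D$.

For $u\le t_0$ we also have $p_u(x,x)-p_u(x,y)\ge2e^{-Du}-1\ge\frac12$. Equation (5) then gives $\mathrm{Var}\,\Gamma_{xx}(t)\ge ct_0/4$.

Choose $A=\{x\}$. Then $\Phi_A\le1$ and $Z=1+(e^\lambda-1)\Gamma_{xx}\le e^{|\lambda|}$. Taylor's formula for the logarithm gives $\Delta\ge\frac12e^{-2|\lambda|}\mathrm{Var}\,Z$. For every $\lambda\ne0$ this is bounded below independently of $t$, so (iv) fails. This completes the proof of Theorem 4. ∎

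## 5. Physical applications

### 5.1 Lattices, trees and point contacts

Recurrent networks are Liouville. Condition (i) therefore holds for the family of all finite connected subgraphs of $\mathbb Z^2$, with arbitrary rates obeying (13). This includes disordered chains, and two squares joined by one bond. It also holds for rings.

For boxes and tori of $\mathbb Z^d$ with unit rates, the heat kernel is a product of one-dimensional kernels. Condition (ii) thus follows from the one-dimensional case, and the statistics is classical in every dimension.

Condition (i) fails for balls in a regular tree of degree at least three.

The region used in Sec. 4.4 is a single site, but the failure can be macroscopic. Take two copies of a network with unit rates, called the *lead*. Join the two copies $x,y$ of a site $o$ by a bond $e$ of unit rate, and let $D$ bound the degrees. Let $A$ be the copy containing $x$, and start from the domain wall $\Gamma_0=1_A$.

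**Proposition 7.** *Let $\mathcal G(t)=\int_0^tp_s^{\rm lead}(o,o)\,ds$. Then*

$$\Delta\ge\frac{\lambda^2}{2D}\,e^{-8\mathcal G(t)}\,(t-1)-\frac13|\lambda|^3e^{|\lambda|}\,t.$$

*If the lead is a cube in $\mathbb Z^3$, there are $c,\lambda_0>0$, independent of $L$, such that $\Delta\ge c\lambda^2L$ at time $t=L$ for all $|\lambda|\le\lambda_0$.*

*Proof.* The function $\phi=2P_s1_A-1$ is odd under exchange of the leads. On $A$ it solves the heat equation of the lead with killing at rate $2$ at $x$. The Feynman–Kac formula and Jensen's inequality give

$$\nabla_eP_s1_A=\phi_x\ge\gamma:=e^{-2\mathcal G(t)}\qquad(s\le t).$$

By (7), $g_e(s)\ge\gamma^2(1-e^{-2Ds})/2D$. By (5),

$$\partial_\lambda^2\Delta\big|_{\lambda=0}=\mathrm{Var}\big(\mathrm{tr}\,1_A\Gamma_t\big)\ge\gamma^4(t-1)/D.$$

The third $\lambda$-derivative of $\log(1-\nu+e^\lambda\nu)$ is at most $e^{|\lambda|}(1-\nu)$ in modulus. In (9) we have $\mathbb E\sum_j(1-\nu_j)=\sum_j(1-\mu_j)=\Phi_A(t)\le t$. Hence $|\partial_\lambda^3\Delta|\le2e^{|\lambda|}t$. Since $\Delta$ and $\partial_\lambda\Delta$ vanish at $\lambda=0$, Taylor's formula gives the first claim.

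For a cube, the product form of the kernel gives $p_s^{\rm lead}(o,o)\le C'[\min(1,s^{-3/2})+1/L]$ with an absolute constant $C'$. So $\mathcal G(L)$ is bounded, and the second claim follows. ∎

For this half-filled domain wall, the quantum and classical generating functions per site remain different in the thermodynamic limit. Point contacts in $d\ge3$ are also known to obstruct the hydrodynamic description of the classical SSEP [15, 16].

### 5.2 The entanglement dynamics

For a Gaussian state, the Rényi entropy of $A$ is $\sum_js_q(\nu_j)$, where $s_q(\nu)=(1-q)^{-1}\log[\nu^q+(1-\nu)^q]$ and $q\to1$ gives the von Neumann entropy. It is determined by the counting statistics [17], a fact used for the chain in Ref. [7]. Theorem 4 expresses it through the zeros of the classical generating function (9).

**Corollary 8.** *Assume (13) and (i), and let the initial state be Gaussian. For every continuous function $s$ on $[0,1]$, uniformly as $\min(t,L)\to\infty$,*

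$$\mathbb E\sum_js(\nu_j)=\sum_js(\mu_j)+o(|A|).$$

*This includes $s=s_q$ for all $q>0$. For the domain wall $\Gamma_0=1_A$ and $s=s_q$ with $q>1$, the error is $o(\Phi_A(t))$.*

*Proof.* The signed measure $\Sigma=\sum_j\delta_{\mu_j}-\mathbb E\sum_j\delta_{\nu_j}$ has zero mass and total variation at most $2|A|$. Its integral against $\log(1+\alpha\nu)$ is $\Delta=o(\Phi_A)$. These functions, for $\alpha>0$, span a dense subspace of $C[0,1]$ together with the constants. Indeed, expansion in $\alpha$ shows that a measure annihilating them all has vanishing moments. Uniform approximation of $s$ gives the first claim.

For the domain wall, $(1-\nu)\Sigma$ has total variation at most $2\Phi_A$. The functions $[\log(1+\alpha)-\log(1+\alpha\nu)]/(1-\nu)$ span a dense subspace by the same argument. Finally, $s_q(\nu)/(1-\nu)$ extends continuously to $[0,1]$ when $q>1$. ∎

## 6. Outlook

For graphs obeying (13) and mixtures of Gaussian states, uniform agreement of the quantum and classical charge statistics is decided by a property of a single random walk. For all-to-all hopping, agreement holds for every initial state, with an error independent of size and time.

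Three questions remain. Theorem 4 gives no rate of convergence. It does not cover states that are not mixtures of Gaussian states, for which we have only Theorems 1 and 3. Finally, we do not know whether the factor $2$ in Theorem 1 is optimal.

## Appendix A. The Liouville property

By (13), the number of jumps of the walk in time $t$ is dominated by a Poisson variable of mean $Dt$. Heat kernels therefore converge under local limits, with uniformly small tails. In particular, on every local limit,

$$|\nabla_eP_tf|\le\delta(t)\,\|f\|_\infty.\tag{20}$$

*Equivalence of (i) and (ii).* A bounded harmonic function satisfies $f=P_tf$. So (ii) and (20) imply (i).

If (ii) fails, choose functions $f_t=P_t1_S$ and edges $e$ with $\nabla_ef_t\ge\delta_0$, as in Sec. 4.4. The operator $P_t$ is a Poisson mixture of powers of the stochastic matrix $1+\mathcal L/D$. Differentiating the Poisson weights gives $\|\mathcal Lf_t\|_\infty\le\sqrt{D/t}$. Root each network at an end of $e$ and let $t\to\infty$ along a subsequence. The limit of $f_t$ is bounded, harmonic and non-constant, so (i) fails. ∎

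*Proof of Lemma 6.* Suppose there are solutions, times $u_n\to\infty$ and edges on which $|\nabla_em(u_n)|$ stays bounded away from zero. Root the networks at these edges and pass to a subsequence. On a local limit we obtain functions $m^{(j)}=\lim_nm(u_n-j)$, for $j=0,1,\dots$, with values in $[1,M]$. The function $m^{(0)}$ is non-constant, and (16) gives

$$m^{(j)}\le P_1m^{(j+1)},\qquad1/m^{(j)}\le P_1\big(1/m^{(j+1)}\big).$$

Let $\xi_j$ be the walk at integer times. Then $m^{(j)}(\xi_j)$ and its reciprocal are bounded submartingales. Call their limits $m_\infty$ and $1/m_\infty$.

The functions $h_j(z)=\mathbb E[m_\infty\mid\xi_j=z]$ satisfy $h_j=P_ih_{j+i}$ for all $i$. By (20) and (ii), they all equal one constant $c$. Martingale convergence gives $m_\infty=c$ almost surely, from any starting point. The two submartingale inequalities now read $m^{(0)}\le c$ and $1/m^{(0)}\le1/c$. Thus $m^{(0)}$ is constant, a contradiction. ∎

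## Appendix B. Decay of the coherences

**Lemma 9.** *Assume (ii) and fix $n$. As $\min(s,L)\to\infty$,*

$$\mathbb E|\Gamma_{xz}(s)|^2+\mathbb E\big(\Gamma_{xx}(s)-\Gamma_{zz}(s)\big)^2\to0,$$

*uniformly over $\mathfrak G$, over $0\le\Gamma_0\le1$, and over distinct sites $x,z$ at distance at most $n$.*

*Proof.* Take $\pi=1_{\{x\}}-1_{\{z\}}$, so that $\|\pi\|_2^2=2$ and $\|P_u\pi\|_2\le\|P_u\pi\|_1\le n\delta(u)$. The mean of $\mathrm{tr}\,\pi\Gamma_s$ is at most $n\delta(s)$ in modulus. In (5), use $2\sum_ek_e(\nabla_eP_u\pi)^2=-\frac d{du}\|P_u\pi\|_2^2$ and split the integral at $u=s/2$. Since $g\le1$, this gives

$$\mathbb E\big(\Gamma_{xx}(s)-\Gamma_{zz}(s)\big)^2\le2\sup_{v\ge s/2}\max_eg_e(v)+2n^2\delta(s/2)^2.\tag{21}$$

Let $g^*$ be the upper limit, as $\min(s,L)\to\infty$, of the supremum of $g_{xz}(s)$ over networks, initial states and all pairs $x\ne z$. By (21), it suffices to show that $g^*=0$.

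Fix $\epsilon>0$ and an integer $J$. For large $s$ and $L$, the function $h=g^*+\epsilon-g$ is non-negative. By (21), also $\mathbb E(\Gamma_{xx}-\Gamma_{zz})^2\le2(g^*+\epsilon)$ on every edge. Equation (6) then gives

$$\dot h\ge\mathcal S_2h-2Dh,$$

where $\mathcal S_2$ generates the two-particle SSEP. By the definition of $g^*$, we can find such $s$ and $L>J$, a state and a pair with $h_{xz}(s+1)\le2\epsilon$.

There are at least $J$ sites $w\ne x$ within distance $J$ of $z$. For each of them, the pair $\{x,z\}$ can be moved to $\{x,w\}$ in at most $J$ jumps along a shortest path from $z$ to $w$. If this path contains $x$, first move the particle at $x$ to $w$, and then the particle at $z$ to $x$.

The transition therefore has probability at least $e^{-2D}/J!$ in unit time. It follows that $h_{xw}(s)\le2\epsilon e^{4D}J!$ for each of these sites. Since $\sum_wg_{xw}\le\mathbb E(\Gamma^2)_{xx}\le1$, we obtain

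$$J\big(g^*-2\epsilon e^{4D}J!\big)\le1.$$

Letting $\epsilon\to0$ and then $J\to\infty$ gives $g^*=0$. ∎

## Appendix C. Proof of Proposition 5

Fix an edge $xy$, and let $B_n$ be the ball of radius $n$ around $x$. We first treat fields that vanish on a thick shell around $x$. We then show that any field can be switched off on some such shell with little effect.

### C.1 Fields vanishing on a shell

**Lemma 10.** *Assume (ii). Given $n\ge1$ and $\epsilon>0$, there are $N>n$ and $T$, depending only on $n,\epsilon,\alpha$ and $\mathfrak G$, with the following property. If the initial state is Gaussian, $s,L\ge T$, and $a\in[0,\alpha]^V$ vanishes on $B_N\setminus B_n$, then at time $s$*

$$\mathrm{Var}\,R_{xx}(a)\le\epsilon,\qquad-\partial_x\partial_y\mathcal F^{\rm cl}(a)\le\epsilon.$$

*Proof.* Write $a=a^{\rm in}+a^{\rm out}$, with $a^{\rm in}$ supported in $B_n$ and $a^{\rm out}$ outside $B_N$. We use a radius $n'\ge n$, a time window $[s-\tau,s]$ and a radius $b$. An edge is *inner* if both its ends lie in $B_b$, and *outer* otherwise. The parameters are chosen large in the order

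$$n',\quad\tau,\quad b,\quad N,\quad T.$$

All estimates are uniform in the network, the state and the field.

*The quantum bound.* Let $U$ be the propagator over the window. Let $\tilde U$ be obtained by resampling the noise on a set $E_0$ of edges. By Itô's formula, $q_z=\mathbb E(U\tilde U^\dagger)_{zz}$ solves

$$\dot q_z=\sum_{v:\,zv\notin E_0}k_{zv}q_v-k_zq_z,\qquad q_z(0)=1.$$

So $q_z$ is the probability that the walk from $z$ uses no edge of $E_0$ up to time $\tau$. If $z$ is at distance at least $j$ from $E_0$, and $\mathbf e_z$ is the basis vector at $z$, it follows that

$$\mathbb E\|(U-\tilde U)^\dagger\mathbf e_z\|^2=2(1-q_z)\le2(D\tau)^j/j!.\tag{22}$$

Let $U'$ have the inner noise resampled, and let $U''$ have the outer noise resampled. Then $U'$, $U''$ and $\Gamma_{s-\tau}$ are independent. Define

$$\mathcal R(B)=\Gamma_{s-\tau}(1+B\Gamma_{s-\tau})^{-1},\qquad\tilde\Gamma=\mathcal R(U'^\dagger a^{\rm out}U').$$

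The matrix $R^{\rm out}=R(a^{\rm out})$ at time $s$ equals $U\,\mathcal R(U^\dagger a^{\rm out}U)\,U^\dagger$. By (4), for $z,w\in B_{n'}$,

$$\big|R^{\rm out}_{zw}-(U''\tilde\Gamma U''^\dagger)_{zw}\big|\le\|(U-U'')^\dagger\mathbf e_z\|+\|(U-U'')^\dagger\mathbf e_w\|+2\alpha\Big(\sum_{v\notin B_N}\|(U-U')^\dagger\mathbf e_v\|^2\Big)^{1/2}.$$

By (22), the first two terms are small in mean square once $b$ is large. The expectation of the last sum is at most $2\sum_{j>N}D^j(D\tau)^{j-b}/(j-b)!$, which is small once $N$ is large.

Now $0\le\tilde\Gamma\le1$, and $\tilde\Gamma$ is independent of $U''$. Lemma 9 therefore applies, at time $\tau$, to $U''\tilde\Gamma U''^\dagger$. We conclude that

$$\mathbb E|R^{\rm out}_{xz}|^2\quad\text{and}\quad\mathbb E\big(R^{\rm out}_{xx}-R^{\rm out}_{zz}\big)^2,\qquad z\in B_{n'}\setminus\{x\},\tag{23}$$

can be made arbitrarily small for any given $n'$.

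Next let $\pi=1_{B_{n'}}/|B_{n'}|$. The average $\mathrm{tr}\,\pi R^{\rm out}$ is a gauge-invariant function of the full propagator $U_s$. Its derivative along an anti-Hermitian matrix $B$ is

$$\mathrm{tr}\big[\pi\,(1-R^{\rm out}a^{\rm out})\,[B,\Gamma_s]\,(1-a^{\rm out}R^{\rm out})\big],$$

which is at most $M^2\|\pi\|_2\|B\|_{\rm HS}$ in modulus. For $L>n'$ we have $|B_{n'}|>n'$, so Lemma 2 bounds the variance of this average by $M^4/2n'$. Together with (23), this makes $\mathrm{Var}\,R^{\rm out}_{xx}$ arbitrarily small.

Finally, (4) gives $R(a)=R^{\rm out}-R^{\rm out}a^{\rm in}R(a)$, and hence

$$\Big|R_{xx}(a)-\frac{R^{\rm out}_{xx}}{1+a_xR^{\rm out}_{xx}}\Big|\le\alpha\sum_{z\in B_n\setminus\{x\}}|R^{\rm out}_{xz}|.$$

The right side is small by (23), and $r\mapsto r/(1+a_xr)$ is $1$-Lipschitz on $[0,1]$. This proves the first bound.

*The classical bound.* Realize the SSEP by Poisson clocks of rates $k_e$, each ring exchanging the two ends of its edge. Let $\mathbb Q$ be the law of the process reweighted by

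$$\mathsf w=\prod_z\big(1+a^{\rm out}_z\eta_z(s)\big).$$

Put $j=N-b$. Let $\mathcal B$ be the event that some path of $j$ outer edges, starting in $B_b$, rings in chronological order during the window.

Adding one ring moves at most one particle of the final configuration, so it multiplies $\mathsf w$ by at most $M$. By the multivariate Mecke formula [18], the $\mathsf w$-weighted expected number of such sequences of rings is the integral, over their edges and times, of the expectation of $\mathsf w$ with these rings added. Hence

$$\mathbb Q(\mathcal B)\le|B_b|\,(MD\tau)^j/j!,$$

which is small once $N$ is large.

Off $\mathcal B$, no site outside $B_N$ reaches $B_b$ when traced backwards through the window. So $\mathsf w$ does not depend on the inner clocks of the window. Condition on $\eta(s-\tau)$ and on outer clocks for which $\mathcal B$ does not occur. Under $\mathbb Q$, the inner clocks then have their original law.

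Trace the sites of $B_n$ backwards using the inner clocks only. They all remain in $B_{b-1}$, except with probability at most $|B_n|(D\tau)^{b-n}/(b-n)!$. When they do, the outer clocks play no role. Up to this error in total variation, the conditional law of $\eta(s)$ on $B_n$ is that of the unweighted SSEP run for time $\tau$ from $\eta(s-\tau)$.

Under the latter law, a set $S\subset B_n$ is fully occupied with probability $\mathbb E\det(\Gamma_\tau|_S)$, where $\Gamma_0=\eta(s-\tau)$. This follows from (3) and Wick's theorem. By Lemma 9, this probability is uniformly close to $\mathbb E\,\Gamma_{xx}(\tau)^{|S|}$. By inclusion–exclusion, the $\mathbb Q$-law of $\eta(s)$ on $B_n$ is therefore arbitrarily close in total variation to a mixture, over $\gamma\in[0,1]$, of Bernoulli product measures of constant density $\gamma$.

It remains to reweight by $\prod_z(1+a^{\rm in}_z\eta_z)$. This factor lies in $[1,M^{|B_n|}]$, so it increases the error by at most a factor $2M^{|B_n|}$. It turns the mixture into a mixture of product measures with densities $(1+a_z)\gamma/(1+a_z\gamma)$. These densities all increase with $\gamma$, so $\eta_x$ and $\eta_y$ have non-negative covariance under the new mixture.

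The true covariance under the full weight is $(1+a_x)(1+a_y)\,\partial_x\partial_y\mathcal F^{\rm cl}$. It is thus at least $-\epsilon$ for a suitable choice of the parameters, which proves the second bound. ∎

### C.2 General fields

Fix $\epsilon>0$ and an integer $J$. Starting from $n_0=1$, use Lemma 10 repeatedly to define $n_j=N(n_{j-1},\epsilon)$ for $j\le J$. Let $T_0$ be the largest of the corresponding thresholds. The shells $S_j=B_{n_j}\setminus B_{n_{j-1}}$ are disjoint and contain neither $x$ nor $y$. For $a\in[0,\alpha]^V$, let $a^{(j)}$ be $a$ set to zero on $S_j$.

Let $\phi$ denote either $R_{xx}$, in a fixed realization, or $\partial_x\partial_y\mathcal F^{\rm cl}$. Multiply $a$ on $S_j$ by $1+\zeta_j$, where $\zeta_j$ is complex and $|\zeta_j|<\beta:=1+1/\alpha$. All real parts of the field remain above $-1$. By (8), $\phi$ is holomorphic and bounded by $1$ on this polydisc. For the second choice of $\phi$, this uses Cauchy's estimate in $a_y$ on a disc of radius one.

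Let $c_{j,i}$ be the Taylor coefficient of the monomial $\zeta_j^i$. Parseval's identity gives $\sum_j\sum_{i\ge1}|c_{j,i}|^2\beta^{2i}\le1$. By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^J\big|\phi(a^{(j)})-\phi(a)\big|^2=\sum_{j=1}^J\Big|\sum_{i\ge1}(-1)^ic_{j,i}\Big|^2\le\frac1{\beta^2-1}\le\alpha.$$

For each choice of $\phi$ there is therefore a $j$ with $\mathbb E|\phi(a^{(j)})-\phi(a)|^2\le\alpha/J$. Lemma 10 applies to $a^{(j)}$. For $s,L\ge T_0$ we obtain

$$\mathrm{Var}\,R_{xx}(a)\le2\epsilon+2\alpha/J,\qquad-\partial_x\partial_y\mathcal F^{\rm cl}(a)\le\epsilon+\sqrt{\alpha/J}.$$

The same variance bound holds at $y$. Hence $\chi_e\le3\epsilon+2\alpha/J+\sqrt{\alpha/J}$. Since $\epsilon$ and $J$ are arbitrary, Proposition 5 follows. ∎
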